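# Sharp Robustness Laws for Self-Repairing Ring Overlays in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard expander overlay places $N$ clients on $L$ random rings and closes each ring around any client that fails. We determine how this overlay behaves when an adversary who knows the rings chooses the failures. Suppose that at least $n$ clients survive, and define $K$ by $N^{1/K}=n^{1/K}+1$. We prove that $K$ is a sharp threshold. With $(1+\varepsilon)K$ random rings, every such survivor set forms an expander, while no choice of $(1-\varepsilon)K$ rings has this property. In particular, $(1+\varepsilon)\log_2N$ rings withstand every failure pattern. We also prove an adversarial version of Friedman's theorem: for fixed degree $d=2L$ and each integer $1\le k<L$, the worst second eigenvalue after $N^{1-1/k}$ failures converges to $2\sqrt{k(d-k)}$. For large degree, no choice of rings does asymptotically better. These results give a convergence guarantee for decentralized federated averaging with momentum when clients crash adaptively during training.

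**Key words.** Decentralized federated learning; Overlay networks; Expander graphs; Adversarial failures.

**AMS subject classifications.** 05C48, 05C80, 68M15, 68W15.

## 1. Introduction

In *decentralized federated learning* (DFL), $N$ clients jointly minimize
$$f(\mathbf w)=\frac1N\sum_{i=1}^N f_i(\mathbf w),$$
where $f_i$ depends on the private data of client $i$. They alternate local training with averaging over an overlay network. The network enters the standard convergence bounds through a mixing constant $\lambda$, which should stay away from $1$.

Hua, Miller, Bertozzi, Qian, and Wang [10] proposed the following overlay. Each client draws $L$ random coordinates, which place it on $L$ virtual rings, and connects to its two neighbors on each ring. When it fails, these two neighbors connect to each other. They observed robustness in experiments and left theoretical guarantees under node failures as an open problem.

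If failures are independent of the coordinates, the repaired rings are again uniformly random, and Friedman's theorem [3] shows that the overlay is nearly Ramanujan. An attacker need not respect this independence. In the successor system FedLay [11], for example, the coordinates are public hashes of IP addresses. Repair keeps the network connected, but it also lets the attacker *create* links. *We determine how much damage such an attacker can do.*

### 1.1. Our contribution

We solve the robustness problem of [10] for worst-case crash failures.

- We find the sharp number of rings needed for expansion, for every number of failures from $1$ to $N-1$ (Theorem 2.2). The lower bound holds for all choices of rings.
- We find the worst-case mixing constant above the threshold (Theorem 2.3). It follows a quarter circle that starts at the Ramanujan value and ends at $1$.
- We prove an Alon–Boppana bound for repaired overlays, which shows that random rings are spectrally optimal for large degree (Theorem 3.1).
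- We prove convergence of DFL under crashes chosen adaptively during training (Theorem 2.4).

### 1.2. Additional related works

**Ring overlays.** Law and Siu [13] introduced unions of random Hamilton cycles as dynamic expanders. Such unions are used in Xheal [17] and in the membership service Rapid [19]. The expansion guarantees there rely on the current cycles being uniformly random. Greenhill, Holt, and Wormald [6] treat random deletions without repair. To our knowledge, no earlier spectral guarantee for ring repair covers failures chosen with knowledge of the rings.

**Adversarial maintenance.** DEX [16] maintains a constant spectral gap against an adaptive adversary by redistributing the vertices of a virtual expander. Ring repair involves no rebalancing, and its output depends only on the set of live clients. Locality-sensitive orderings [1] are a geometric analogue: a fixed family of orders yields a spanner on every point set.

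**Spectral and combinatorial tools.** The expression $2\sqrt{k(d-k)}$ is Hayes's bound [8] on the spectral radius of a graph with maximum degree $d$ and an orientation of indegree at most $k$. Dvořák and Mohar [2] showed that layered graphs approach it, and our attack uses a colored variant of their graphs. The proof of Theorem 2.2(b) is an unbalanced form of a halving argument for permutations; see [5, Lemma 2.1]. We also use IMS localization [18], a splitting of vectors by magnitude in the spirit of Kahn and Szemerédi [4], and the usual consensus analysis for changing networks [12].

### 1.3. Notations

We write $V=[N]$ and $d=2L$. Graphs may have parallel edges, which count with multiplicity. The spectral radius of a graph $H$ is $\rho(H)$, and $\|\cdot\|$ is the Euclidean or spectral norm. The parameters $n$ and $L$ may depend on $N$. "With high probability" (w.h.p.) and $o(1)$ refer to $N\to\infty$.

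### 1.4. Organization

Section 2 states the threshold, the spectral law, and the convergence bound. Section 3 compares random rings with other designs, and Section 4 discusses implementation. All proofs are in the appendix.

## 2. Theory of Ring Overlays

**Definition 2.1 (Repaired overlay).** A *ring system* consists of $L$ cyclic orders of $V$. It is *random* if the orders come from independent uniform coordinates in $\mathbb R/\mathbb Z$. For $S\subseteq V$ with $|S|\ge2$, the graph $G_S$ joins every $v\in S$ to its successor within $S$ on each ring.

The graph $G_S$ is $d$-regular. It is what repair produces when $V\setminus S$ fails, in any order. Let $\mathbf A_S$ be its adjacency matrix, and let $\mu_+(S)$ and $\mu_-(S)$ be the largest and smallest eigenvalues of $\mathbf A_S$ on $\mathbf 1^\perp$. The optimally tuned mixing matrix of [10] and its norm on $\mathbf 1^\perp$ are
$$\mathbf M_S=\mathbf I-\frac{2(d\mathbf I-\mathbf A_S)}{2d-\mu_+-\mu_-},\qquad \lambda(S)=\frac{\mu_+-\mu_-}{2d-\mu_+-\mu_-}.$$
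Since $\lambda$ increases with $(d-\mu_-)/(d-\mu_+)$, and $\mu_-\le0$, we have
$$\min\{\mu_+,-\mu_-\}\le d\lambda\le\max\{\mu_+,-\mu_-\},\qquad \frac{d-\mu_+}{2d}\le1-\lambda\le\frac{2(d-\mu_+)}{d}.\tag{2.1}$$
Put $\lambda(S)=0$ for singletons. We study the worst case
$$\lambda^*(n)=\max_{|S|\ge n}\lambda(S).$$

### 2.1. The expansion threshold

For $1\le n<N$, let $K=K(N,n)\ge1$ be the solution of
$$N^{1/K}=n^{1/K}+1.$$
It exists and is unique because $N^{-1/K}+(n/N)^{1/K}$ increases with $K$, is at most $1$ at $K=1$, and tends to $2$. With $p=N^{-1/K}\le\frac12$, the equation reads
$$Np^K=1,\qquad N(1-p)^K=n.\tag{2.2}$$

**Theorem 2.2 (Sharp threshold).** For each $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$ such that the following holds for all $1\le n<N$.

(a) If $L\ge(1+\varepsilon)K$, a random ring system satisfies $\lambda^*(n)\le1-c(\varepsilon)$ w.h.p.

(b) If $1\le L\le(1-\varepsilon)K$, every ring system satisfies $\lambda^*(n)\ge1-4/\lfloor N^\varepsilon\rfloor$.

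Solving (2.2) gives the following thresholds.

| Allowed failures | Critical number of rings $K$ |
|---|---|
| $N^\alpha$, with $0\le\alpha<1$ | $1/(1-\alpha)+o(1)$ |
| $\delta N$, with $0<\delta<1$ | $(1+o(1))\ln N/\ln\ln N$ |
| unrestricted | $\log_2N$ |

### 2.2. The spectrum under worst-case failures

**Theorem 2.3 (Spectral law).** Let $n=N^{1-o(1)}$, $n<N$, and $L\ge\max\{2,K\}$. A random ring system has the following properties w.h.p.

(a) We have
$$\lambda^*(n)\le\frac{2\sqrt{K(d-K)}}{d}+o(1)=\sqrt{1-\Big(1-\frac KL\Big)^2}+o(1).\tag{2.3}$$

(b) Equality holds in (2.3) if $L\to\infty$, or if $L$ is fixed and $K$ tends to an integer.

(c) If $L$ is fixed, $K\to\kappa$, and $k=\lfloor\kappa\rfloor$, then
$$2\sqrt{k(d-k)}-o(1)\le d\lambda^*(n)\le2\sqrt{k(d-k)}+\frac{\kappa(k+1)}{k+1-\kappa}+o(1).$$

The same statements hold with $\lambda^*(n)$ replaced by $\max_{|S|\ge n}\mu_+(S)/d$ or by $\max_{|S|\ge n}|\mu_-(S)|/d$.

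For fixed degree, the overlay therefore stays nearly Ramanujan under any $N^{o(1)}$ failures. Under any $N^\alpha$ failures with $\alpha<\frac12$, its nontrivial eigenvalues exceed $2\sqrt{d-1}$ by at most $2/(1-2\alpha)+o(1)$, whatever the degree. For large $d$, the leading term then rises in steps at the exponents $\frac12,\frac23,\frac34,\dots$

For a constant fraction of failures and $L\sim c\ln N/\ln\ln N$ with $c>1$, the limit of $\lambda^*$ is $\sqrt{2c-1}/c$. It does not depend on the fraction.

### 2.3. Convergence of DFedAvgM

Fix a ring system. Let $V=S_0\supseteq S_1\supseteq\cdots$ be the sets of live clients, with $|S_t|\ge n$. The adversary chooses $S_t$ using everything that happened before round $t$. All clients start from the same $\mathbf w^0$.

In round $t$ of DFedAvgM [20], each $i\in S_t$ sets $\mathbf w_i^{t,-1}=\mathbf w_i^{t,0}$ and performs $\tau$ steps
$$\mathbf w_i^{t,j+1}=\mathbf w_i^{t,j}-\eta\,\mathbf g_i^{t,j}+\beta(\mathbf w_i^{t,j}-\mathbf w_i^{t,j-1}),\qquad0\le\beta<1.$$
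The results are then averaged with $\mathbf M_{S_t}$. Let $\bar{\mathbf w}^t$ be the mean of $\mathbf w_i^{t,0}$ over $S_t$.

**Assumption 1.** Each $\nabla f_i$ is $\ell$-Lipschitz, $\|\nabla f_i\|\le B$, and $\|\nabla f_i-\nabla f\|\le\zeta$.

**Assumption 2.** Given the past, the $\mathbf g_i^{t,j}$ are independent across clients, have means $\nabla f_i(\mathbf w_i^{t,j})$, and have variances at most $\sigma^2$.

**Theorem 2.4 (Adaptive crashes).** Suppose that $\delta=1-n/N\le\frac12$ and $\lambda^*(n)\le\lambda<1$. Put $\Gamma^2=B^2+\sigma^2$ and $\tilde\eta=\eta\sum_{j=1}^\tau\frac{1-\beta^j}{1-\beta}$. If Assumptions 1–2 hold and $\tilde\eta\le1/(2\ell)$, then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2\le\frac{2(f(\mathbf w^0)-\inf f)}{\tilde\eta T}+\frac{4\ell\tilde\eta\sigma^2}{N}+\frac{4\ell^2\tilde\eta^2\Gamma^2}{(1-\lambda)^2}+\frac{4B\Gamma}{1-\lambda}\sqrt{\frac\delta T}+8\delta^2\zeta^2.$$

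With $(1+\varepsilon)K$ random rings and $\tilde\eta$ of order $T^{-1/2}$, the bound is $O(T^{-1/2})+8\delta^2\zeta^2$, uniformly in $N$. The last term accounts for the data that leave with the failed clients.

## 3. Network Topology Design

Theorem 2.2(b) shows that careful design cannot lower the threshold. For large degree, it cannot improve the leading term of the spectrum either. The case $k=1$ of the next theorem follows from the Alon–Boppana bound [15].

**Theorem 3.1 (Alon–Boppana bound under repair).** Fix an integer $k\ge1$, a number $\varepsilon\in(0,\frac15)$, and $L\ge17k^2/\varepsilon^4$. There is $C$ such that, for all large $N$, every ring system has a survivor set $S$ with
$$N-|S|\le CN^{1-1/k},\qquad\mu_+(S)\ge(1-5\varepsilon)\,2\sqrt{kd}.$$

Combine this with Theorem 2.3(c), and let $1-\frac1k<\alpha<1-\frac1{k+1}$. As $N\to\infty$ and then $d\to\infty$, the smallest second eigenvalue that any ring system can guarantee under $N^\alpha$ failures is $(2+o(1))\sqrt{kd}$. Random rings attain it.

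### 3.1. Comparison to static graphs

Without repair, $d$ failures isolate a client in any graph of degree $d$, including a Ramanujan graph. With repair, the same degree retains a constant gap under $N^{1-2/d-\varepsilon}$ failures. For $d=10$, Theorems 2.2 and 2.3 give these limits.

| Failures | $N^{o(1)}$ | $N^{1/2}$ | $N^{2/3}$ | $N^{3/4}$ | $N^{4/5+\varepsilon}$ |
|---|---|---|---|---|---|
| $\lim\lambda^*$ | $3/5$ | $4/5$ | $\sqrt{21}/5$ | $\sqrt{24}/5$ | $1$ |

Similarly, $O(\log N)$ failures disconnect an Erdős–Rényi graph of logarithmic degree. Random rings of degree $(2+\varepsilon)\log_2N$ give an expander on all survivor sets simultaneously.

## 4. Practical Network Design

The guarantees hold for all admissible sets at once, so they also cover clients that leave and rejoin. If $V$ is the set of all possible identities and $n=1$, Theorem 2.2(a) covers every sequence of joins and departures, of unlimited length. Each event changes at most $3L$ links.

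Clients need not compute eigenvalues. The proof of Theorem 2.4 uses only that each mixing matrix is symmetric, fixes $\mathbf 1$, and has norm at most $\lambda$ on $\mathbf 1^\perp$. The matrix $\mathbf A_S/d$ satisfies (2.3), and $(\mathbf I+\mathbf A_S/d)/2$ has a constant gap under Theorem 2.2(a).

We assume that repair finishes between rounds. A link that occurs on several rings receives the corresponding weight. We do not analyze the optional re-pairing of such links mentioned in [10], which FedLay [11] omits.

## 5. Concluding Remarks

One parameter, $K(N,n)$, governs both the expansion threshold and the worst-case spectrum of ring overlays. Three questions remain. For fixed $d$ and noninteger $\kappa$, we locate the worst eigenvalue only up to an additive term independent of $d$. We prove spectral optimality among all ring systems only as $d\to\infty$. Finally, for $n\le N^{1-\Omega(1)}$ we determine the threshold but not the limiting gap.

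## Appendix A. Technical Proofs

For $W\subseteq S$, let $e_S(W)$ count the edges of $G_S$ inside $W$. Let $\partial_S(W)=d|W|-2e_S(W)$ count those leaving $W$. If a unit vector $\mathbf x$ is supported on at most $v$ vertices of $S$, separating its component along $\mathbf 1$ gives
$$\mu_+(S)\ge\mathbf x^\top\mathbf A_S\mathbf x-2dv/|S|.\tag{A.1}$$
By (2.2), $n=N^{1-o(1)}$ is equivalent to $p\to0$, and then $K=o(\log N)$. We always have $N/n\le e^{2pK}$. In proving Theorem 2.3 we may pass to subsequences, so we assume that $L$ is fixed or tends to infinity, and that $K/L$ converges.

### A.1. Small sets

The first lemma avoids a union bound over survivor sets.

**Lemma A.1.** Let $1\le w<s\le N$ and $1\le b\le s-w$. For fixed disjoint sets $W,B$ of sizes $w,b$, put $\pi=\mathbb P(e_{W\cup B}(W)\ge y)$. The probability that $e_S(W)\ge y$ for some $W\subset S$ with $|W|=w$ and $|S|\ge s$ is at most
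$$\binom Nw\binom{N-w}{b}\binom{s-w}{b}^{-1}\pi.$$

*Proof.* Removing clients outside $W$ destroys no edge inside $W$. So one such pair $(W,S)$ yields at least $\binom{s-w}b$ pairs $(W,B)$ with $e_{W\cup B}(W)\ge y$. Apply Markov's inequality to the number of these pairs. ∎

**Lemma A.2.** Assume the hypotheses of Theorem 2.3. For every $\gamma>0$ there is $\theta\in(0,1)$ such that, w.h.p.,
$$e_S(W)\le(K+\gamma L)|W|\quad\text{whenever }|S|\ge n,\ W\subset S,\ |W|\le\theta|S|.$$

*Proof.* Choose an integer $Z$ with $Z^{\gamma/2}\ge16e^6$, and put $\theta=1/(4Z)$. For $1\le w\le\theta N$, set
$$s=\max\{n,4Zw\},\qquad z=\lfloor\min\{1/p,\ s/(4w)\}\rfloor,\qquad b=zw.$$
Every relevant $S$ has $|S|\ge s$. For large $N$ we have $z\ge Z$. Also $w+b\le s/2$ and $pb\le w$. Hence
$$\frac{\binom{N-w}b}{\binom{s-w}b}\le\Big(1+\frac{2(N-s)}s\Big)^b\le(N/s)^{2b}\le e^{4Kw}.$$
If the minimum defining $z$ is $1/p$, then $N\le(2z)^K$. Otherwise $N/w=(N/s)(s/w)\le8ze^K$. In both cases, $\binom Nw\le e^w(8ez)^{Kw}$.

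In a random cyclic order of $W\cup B$, expose the successors of members of $W$ one at a time. Each is uniform among at least $b$ candidates, of which at most $w$ lie in $W$. There are at most $2^{Lw}$ sets of pairs (member of $W$, ring). So for $y=(K+\gamma L)w$ we have $\pi\le2^{Lw}z^{-y}$.

By Lemma A.1 and $1\le K\le L$, the failure probability for size $w$ is at most
$$(16e^6z^{-\gamma})^{Lw}\le z^{-\gamma w}\le Z^{-\gamma w}.$$
For each fixed $w$ we have $z\to\infty$. The sum over $w$ tends to zero by dominated convergence. ∎

The first bound in the next lemma is a fractional form of Hayes's inequality [8].

**Lemma A.3.** Let $H$ be a loopless graph of maximum degree at most $d$ in which every vertex set $W$ spans at most $\kappa|W|$ edges, where $1\le\kappa\le d/2$. With $k=\lfloor\kappa\rfloor$,
$$\rho(H)\le\Phi(\kappa):=\min\Big\{2\sqrt{\kappa(d-\kappa)},\ \ 2\sqrt{k(d-k)}+\frac{\kappa(k+1)}{k+1-\kappa}\Big\}.$$

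*Proof.* By max-flow min-cut, each edge can be split into shares $r$ and $1-r$ for its two ends so that every vertex receives at most $\kappa$ (cf. [7]). Suppose $g>0$ satisfies $g(r)g(1-r)\ge1$. Then $2|x_ux_v|\le g(r)x_u^2+g(1-r)x_v^2$ on each edge. So $\rho(H)$ is at most the largest sum of $g$ over the shares at one vertex.

For the first bound, take $a=\sqrt{(d-\kappa)/\kappa}\ge1$ and $g(r)=ra+(1-r)/a$. The product condition follows from Cauchy–Schwarz. Each sum is at most $\kappa a+(d-\kappa)/a$.

For the second, take $a=\sqrt{(d-k)/k}$ and $c=1-\kappa/(k+1)\le\frac12$. Let $g(r)$ equal $a$ for $r>1-c$, equal $1/a$ for $r<c$, and equal $1$ otherwise. At one vertex, at most $k$ shares exceed $1-c$, and at most $\kappa/c$ shares are at least $c$. Each sum is at most $ka+(d-k)/a+\kappa/c$. ∎

### A.2. Upper bounds in Theorem 2.3

Fix $\gamma>0$ and put $\rho_0=\Phi(\min\{K+\gamma L,L\})\ge2\sqrt{d-1}$. By Lemmas A.2 and A.3, w.h.p.,
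$$\rho(G_S[U])\le\rho_0\quad\text{whenever }|S|\ge n,\ U\subset S,\ |U|\le\theta|S|.\tag{A.2}$$
We show that w.h.p. $|\mathbf x^\top\mathbf A_S\mathbf x|\le\rho_0+o(d)$ for all $|S|\ge n$ and all unit vectors $\mathbf x\perp\mathbf 1$. Letting $\gamma\to0$ and using (2.1) then gives the upper bounds in (a) and (c).

**Fixed $L$.** Friedman's theorem [3, model $\mathcal H_{n,d}$] states that, for fixed $L\ge2$, all nontrivial eigenvalues of a union of $L$ independent uniform Hamilton cycles are w.h.p. at most $2\sqrt{d-1}+o(1)$ in absolute value. We apply it to $G_V$.

By (2.2), $N-n\le KpN\le LN^{1-1/L}$. Let $Y\subseteq S$ consist of the survivors that have a failed neighbor in $G_V$. The matrices $\mathbf A_S$ and $\mathbf A_V$ agree on $(S\setminus Y)^2$. Fix an integer $R$. With distances measured in $G_S$, define
$$\phi_v=\frac\pi2\min\Big\{\frac{\operatorname{dist}(v,Y)}R,1\Big\},\qquad y_v=x_v\cos\phi_v,\qquad z_v=x_v\sin\phi_v.$$
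Then
$$\mathbf y^\top\mathbf A_S\mathbf y+\mathbf z^\top\mathbf A_S\mathbf z=\sum_{u,v}(\mathbf A_S)_{uv}x_ux_v\cos(\phi_u-\phi_v),$$
which differs from $\mathbf x^\top\mathbf A_S\mathbf x$ by at most $2d/R^2$.

The vector $\mathbf y$ is supported on $U=\{v:\operatorname{dist}(v,Y)<R\}$, and $|U|\le d^{R+1}(N-n)=o(N)$. So (A.2) gives $|\mathbf y^\top\mathbf A_S\mathbf y|\le\rho_0\|\mathbf y\|^2$.

The vector $\mathbf z$ vanishes on $Y$, and $|\langle\mathbf z,\mathbf 1\rangle|=|\langle\mathbf z-\mathbf x,\mathbf 1\rangle|\le\sqrt{|U|}$. Extending $\mathbf z$ by zero, we get
$$|\mathbf z^\top\mathbf A_S\mathbf z|=|\mathbf z^\top\mathbf A_V\mathbf z|\le(2\sqrt{d-1}+o(1))\|\mathbf z\|^2+d|U|/N.$$
Since $\|\mathbf y\|^2+\|\mathbf z\|^2=1$ and $R$ is arbitrary, the claim follows.

**Growing $L$.** Put $s=|S|$, $\mathbf Q=\mathbf A_S/d-\mathbf 1\mathbf 1^\top/s$, and
$$q(U)=\mathbf 1_U^\top\mathbf Q\mathbf 1_U=e_S(U)/L-|U|^2/s.$$
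For fixed $U\subseteq S$ we have $|\mathbb Eq(U)|\le1$. Changing one of the $sL$ coordinates changes $e_S(U)$ by at most $2$. For fixed $\xi>0$ and large $N$, the bounded differences inequality [14] gives
$$\mathbb P(|q(U)|>\xi s)\le2e^{-\xi^2sL/8}.$$
There are at most $(2eN/s)^s\le e^{s(2+2pK)}=e^{o(sL)}$ pairs $(S,U)$ with $|S|=s$. Hence w.h.p. $|q(U)|\le\xi s$ for all $|S|\ge n$ and all $U\subseteq S$. The identity
$$2\,\mathbf 1_U^\top\mathbf Q\mathbf 1_{U'}=q(U\cup U')+q(U\cap U')-q(U\setminus U')-q(U'\setminus U)$$
and bilinearity now give $|\mathbf z^\top\mathbf Q\mathbf z|\le8\xi s\|\mathbf z\|_\infty^2$ for every $\mathbf z$.

Fix $\varepsilon\in(0,1)$ and put $T_j=\theta^{-1}\varepsilon^{-2j}$. For some $0\le j<\lceil\varepsilon^{-2}\rceil$, the part of $\mathbf x$ where $T_j<sx_v^2\le T_{j+1}$ has norm at most $\varepsilon$. Since $\|\mathbf Q\|\le1$, removing this part changes $\mathbf x^\top\mathbf Q\mathbf x$ by at most $2\varepsilon$.

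Let $\mathbf y$ and $\mathbf z$ be the parts of $\mathbf x$ above and below this range. The support of $\mathbf y$ has size at most $s/T_{j+1}\le\theta\varepsilon^2s$, and the absolute row sums of $\mathbf Q$ are at most $2$. Therefore
$$|\mathbf y^\top\mathbf Q\mathbf y|\le\rho_0/d+\varepsilon^2,\qquad|\mathbf y^\top\mathbf Q\mathbf z|\le2\|\mathbf y\|_1\|\mathbf z\|_\infty\le2\varepsilon,\qquad|\mathbf z^\top\mathbf Q\mathbf z|\le8\xi T_j.$$
Since $\mathbf x^\top\mathbf A_S\mathbf x=d\,\mathbf x^\top\mathbf Q\mathbf x$, taking $\xi\to0$ and then $\varepsilon\to0$ proves the claim. ∎

### A.3. Lower bounds in Theorem 2.3

A *pattern* is a graph whose edges have colors in $[L]$, with each color class a disjoint union of paths. A vertex that meets no edge of a color counts as a path of that color. For a vertex set $W$, put
$$r(W)=\sum_{P:\,P\cap W\ne\emptyset}(|P\cap W|-1),$$
where $P$ ranges over the maximal paths of all colors.

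**Lemma A.4.** For integers $1\le k\le L$ and $h\ge1$, there is a bipartite pattern $H$ with $r(W)\le k(|W|-1)$ for all nonempty $W$, and $\rho(H)\ge\frac h{h+1}\,2\sqrt{k(d-k)}$.

*Proof.* Take layers $V_0,\dots,V_h$ with $|V_j|=Lk^{h-j}(d-k)^j$. Each vertex has two slots of each color. Assign to it one of the $L$ cyclic shifts of $\{1,\dots,k\}$, using the shifts equally often in each layer. Call one slot of each assigned color *upward*, and call its other slots *downward*.

In each color, $V_j$ has $(d-k)|V_j|/L$ downward slots and $V_{j+1}$ has equally many upward slots. Match them to form edges. A monochromatic cycle would have two upward edges at its deepest vertex, so $H$ is a pattern.

On each monochromatic path, exactly one vertex has no upward edge, and it lies in an earlier layer than all the others. Order $W$ by layers. Then $r(W)$ counts the pairs $(v,i)$ such that an earlier member of $W$ lies on the color-$i$ path of $v\in W$. Such a $v$ has an upward edge of color $i$ and is not the first member of $W$. Thus $r(W)\le k(|W|-1)$.

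Finally, the vector equal to $|V_j|^{-1/2}$ on $V_j$ has squared norm $h+1$ and quadratic form $2h\sqrt{k(d-k)}$. ∎

**Lemma A.5.** Fix $v$ and $\gamma\in(0,1)$. Suppose that $n=N^{1-o(1)}$, $n<N$, and $L=O(K)$. Let $H=H_N$ be a pattern on $v$ vertices with $r(W)\le(1-\gamma)K|W|$ for all $W$. Then w.h.p. $H$ is an induced subgraph of some $G_S$ with $|S|\ge n$.

*Proof.* Put $\delta=p^{1+\gamma}$, and let $m$ be the number of edges of $H$. Divide each ring into $v$ equal sectors. Orient the paths of color $i$ and assign them to distinct sectors of ring $i$.

Call an injection $V(H)\to V$ a *placement* if every path starts in the first third of its sector, and each later vertex follows its predecessor at clockwise distance less than $\delta$. For large $N$, all paths then avoid the last thirds of the sectors. A given injection is a placement with probability $c\delta^m$, where $c\ge(3v)^{-vL}=N^{-o(1)}$.

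Let $X$ count the placements. Consider two injections, where the second maps exactly the set $W$ into the image of the first. If $W=\emptyset$, the two events are independent. Otherwise, condition on all coordinates of the first image, and expose each path of the second outward from its vertices in $W$. The conditional probability that the second is a placement is at most $\delta^{m-r(W)}$. Since $\delta^{-r(W)}\le N^{(1-\gamma^2)|W|}$,
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le N^{o(1)}\sum_{W\ne\emptyset}N^{-|W|}\delta^{-r(W)}\to0.$$
So $X\ge\mathbb EX/2$ w.h.p.

Given a placement, delete every other client that lies, on some ring, between two consecutive vertices of a path of that color. Condition on the coordinates of the placed clients. The other clients survive independently with probability
$$a\ge(1-v\delta)^L=e^{-o(y)},\qquad\text{where }y=\ln(N/n)\ge pK.$$
If $y\le1$, the expected number of deletions is $o(yN)=o(N-n)$. If $y>1$, the expected number of survivors is at least $2n$ for large $N$. By Markov's or Chebyshev's inequality, respectively, at least $n$ clients survive with probability $1-o(1)$.

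The last third of every sector contains a survivor, except with probability at most $vL\exp(-(N-v)a/(3v))=o(1)$. These survivors separate the paths, so the placed clients induce exactly $H$.

The expected number of placements for which this procedure fails is therefore $o(\mathbb EX)$. By Markov's inequality, w.h.p. some placement succeeds. ∎

For a bipartite $H$ embedded in this way, (A.1) gives $\mu_+(S)\ge\rho(H)-o(d)$. Changing the signs of the Perron vector on one side gives $\mu_-(S)\le-\rho(H)$. By (2.1), $\lambda(S)\ge\rho(H)/d-o(1)$.

**Fixed $L$.** Let $K\to\kappa$, and take $H$ from Lemma A.4 with $k=\lfloor\kappa\rfloor$. Since $r(W)\le k(1-1/v)|W|$, Lemma A.5 applies with $\gamma=1/(2v)$. Letting $h\to\infty$ proves the lower bound in (c) and the integer case of (b).

**Growing $L$.** Let $K/L\to x$. There is nothing to prove if $x=0$. Otherwise fix positive integers $k,L_0$ with $k/L_0<x$, and take the pattern of Lemma A.4 with $L_0$ colors. Replace each color by $g=\lfloor L/L_0\rfloor$ parallel colors, and leave the remaining colors unused. This multiplies both $r$ and $\rho$ by $g$, so Lemma A.5 applies. Letting $h\to\infty$ and $k/L_0\to x$ gives the lower bound $\sqrt{x(2-x)}$. This completes the proof of Theorem 2.3. ∎

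### A.4. Proof of Theorem 2.2

**Part (b).** Let $W$ consist of $\lceil pN\rceil$ consecutive clients of ring $1$, and let $B=V\setminus W$. Process the other rings in turn.

On the current ring, put $a=\lceil p|W|\rceil$ and consider the $|W|$ arcs spanned by $a$ consecutive members of $W$. Each member of $B$ lies in $a-1<p|W|$ of these arcs. So some arc contains at most $p|B|$ members of $B$. Keep the members of $W$ on that arc and the members of $B$ off it.

At the end, $|W|\ge Np^L\ge N^\varepsilon$ and $|B|>N(1-p)^L-1$. Since $N(1-p)^L\ge\max\{n,N^\varepsilon\}$, we have $|B|\ge\max\{n,\lfloor N^\varepsilon\rfloor\}$.

In $S=W\cup B$, the set $W$ is consecutive on every ring, so $\partial_S(W)=d$. The test vector $\mathbf 1_W/|W|-\mathbf 1_B/|B|$ gives $d-\mu_+\le d(1/|W|+1/|B|)$. Now apply (2.1).

**Part (a).** Put $\kappa=L/(1+\varepsilon)\ge K$. If $\kappa<24/\varepsilon$, then $K$ is bounded and $p\to0$, so Theorem 2.3(a) gives the claim. Assume $\kappa\ge24/\varepsilon$.

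Choose $\gamma>0$ with $(1-2\gamma)(1+\varepsilon)\ge1+3\varepsilon/4$. Then choose $\varphi\in(0,1)$ and an integer $w_0>8/\varepsilon$ such that, for all $w\ge w_0$,
$$\frac1w+\varphi\Big(1+\log_2\frac e\varphi\Big)\le\gamma,\qquad\frac{1+\log_2(2w)}w\le\gamma.\tag{A.3}$$
Fix $s\ge n$ and $w_0\le w\le s/2$. We use Lemma A.1 to bound the probability that $\partial_S(W)\le\varphi Lw$ for some $W\subset S$ of sizes $w$ and $s$. Set
$$u=s-w,\quad q=\frac{w^{1/\kappa}}{w^{1/\kappa}+u^{1/\kappa}},\quad b=\lfloor w(u/w)^{1/\kappa}\rfloor,\quad t=w+b,\quad D=q^{-w}(1-q)^{-b}.$$
Then $w\le b\le\sqrt{wu}\le u$, $q\le\frac12$, and $D\ge2^w$.

*The counting factor.* Since $\kappa\ge K$,
$$N^{1/\kappa}\le s^{1/\kappa}+1\le(s/u)^{1/\kappa}(u^{1/\kappa}+w^{1/\kappa}).$$
Hence $N/w\le2q^{-\kappa}$ and $N/u\le(1+w/u)(1-q)^{-\kappa}$. Comparison with an integral gives $\prod_{j<b}(1-j/u)\ge e^{-b^2/u}$. Therefore
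$$\binom Nw\binom{N-w}b\binom ub^{-1}\le\Big(\frac{eN}w\Big)^w\Big(\frac Nu\Big)^be^{b^2/u}\le(2e^3)^wD^\kappa\le D^{\kappa+6}.$$

*The probability $\pi$.* Read $W\cup B$ around each ring from coordinate $0$. This gives $L$ independent binary words, each uniform among $T=\binom tw\ge(t/w)^w\ge2^w$ possibilities. If $\partial_{W\cup B}(W)\le\varphi Lw$, the words have at most $\varphi Lw$ letter changes in total. By (A.3), the number of such tuples is at most
$$2^L\Big(\frac{et}{\varphi w}\Big)^{\varphi Lw}\le T^{\gamma L}.$$
Since $w<(t+1)q<w+1$, the mode of $\mathrm{Bin}(t,q)$ is $w$. So $D\le(t+1)T$. Moreover, $t+1\le(t/w)^{1+\log_2(2w)}\le T^\gamma$. It follows that
$$\pi\le T^{-(1-\gamma)L}\le D^{-(1-2\gamma)L}.$$

*Conclusion.* The product of the two bounds is at most $D^{-\varepsilon\kappa/2}$. Also,
$$D^\kappa\ge q^{-\kappa w}\ge\max\{N/(2w),4\}^w\ge(2N/w)^{w/2}\ge(2N/w_0)^{w_0/2}.$$
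The probability is thus $o(N^{-2})$ uniformly in $s$ and $w$, and we may sum over both. Nonempty proper subsets with $w<w_0$ always have $\partial_S(W)\ge2L$.

So w.h.p. every $G_S$ with $|S|\ge n$ has edge expansion at least $h=L\min\{\varphi,2/w_0\}$. Cheeger's inequality $d-\mu_+\ge h^2/(2d)$ (see [9]) and (2.1) finish the proof. ∎

### A.5. Proof of Theorem 3.1

We construct a tree-like subgraph whose links have multiplicity about $k$. The difficulty is that, for arbitrary rings, closeness on $k$ rings may force closeness on others, so different branches can interfere.

Put $h=\lceil1/\varepsilon\rceil$, $v=\sum_{t=0}^hd^t$, $P=(L+1)v+1$, and $\gamma=1/(h2^L)$. Let $R$ be the Ramsey number for a monochromatic clique of size $2P+1$ with $4^L$ colors. Cut each ring into a linear order, and divide that order into
$$M=\big\lfloor(\gamma^{2^L}N/R)^{1/k}\big\rfloor$$
consecutive *blocks* of size at most $\lceil N/M\rceil$. We will choose at most $v$ clients and delete all other clients that share a block with one of them. This costs $O(N^{1-1/k})$ failures.

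**Step 1: chains.** For $J\subseteq[L]$, a *$J$-chain* is a sequence of $2P+1$ distinct clients that is monotone on every ring, lies in one block on each ring in $J$, and lies in distinct blocks on each other ring. Any $R$ clients contain a chain. To see this, color each pair $x<y$ by recording, for every ring, which of the two comes first and whether they share a block.

Start with $X=V$. Whenever $X$ contains a $J$-chain but some subset of size at least $\gamma|X|$ contains none, replace $X$ by that subset. This happens at most once for each $J$, so the final set has $|X|\ge RM^k$. Call $J$ *available* if the final $X$ contains a $J$-chain. By pigeonhole, every set of $k$ rings is contained in an available set.

Let $X_0=X$. Let $X_{t+1}$ consist of the clients that, for every available $J$, are the middle term of a $J$-chain in $X_t$. For a given $J$, the members of $X_t$ that fail this condition contain no $J$-chain, so there are fewer than $\gamma|X|$ of them. Hence $X_h\ne\emptyset$. Fix a root $x\in X_h$.

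**Step 2: large available sets.** Start with $E=\emptyset$. While some available set has at least $4k/\varepsilon$ rings outside $E$, add those rings to $E$. The number $m$ of sets used is at most $\varepsilon|E|/(4k)$.

Suppose that $|E|\ge\varepsilon L$. For each set used, take a corresponding chain centered at $x$, and choose one member on each side of $x$. On every ring in $E$, the block of $x$ then contains chosen clients on both sides of $x$. After the deletions, $x$ has at least $2|E|$ edges to at most $2m$ chosen clients. This star has spectral radius at least
$$2|E|/\sqrt{2m}\ge\sqrt{8k|E|/\varepsilon}\ge2\sqrt{kd},$$
and (A.1) finishes the proof. We may therefore assume $|E|<\varepsilon L$.

**Step 3: conflicts.** Choose disjoint $k$-sets $I_1,\dots,I_g\subseteq[L]\setminus E$, where $g=\lfloor(L-|E|)/k\rfloor$, and available sets $J_j\supseteq I_j$. Each $J_j$ has fewer than $4k/\varepsilon$ rings outside $E$. So at most $\varepsilon L$ rings outside $E$ belong to more than $4/\varepsilon^2$ of the $J_j$. Add these rings to $E$ to obtain $E'$.

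Say that $j$ and $j'$ *conflict* if $J_j\cap J_{j'}\not\subseteq E'$; we allow $j=j'$. Each index has at most $16k/\varepsilon^3$ conflicts. Put $g'=g-\lfloor16k/\varepsilon^3\rfloor$. The hypothesis on $L$ gives
$$(1-2\varepsilon)L\le g'k\le L.$$

**Step 4: the tree.** We build layers $Y_t\subseteq X_{h-t}$, starting from $Y_0=\{x\}$. For each $y\in Y_t$ with $t<h$, select $g'$ indices that do not conflict with the index through which $y$ was chosen. At the root, select any $g'$ indices.

For each selected $j$, take a $J_j$-chain in $X_{h-t-1}$ centered at $y$, and choose one child from each side. Require each child to be a new client whose blocks on the rings outside $J_j$ contain no previously chosen client. This excludes at most $(L+1)v<P$ members of a side, so the choice is possible. Thus $|Y_t|=(2g')^t$.

Let $j$ be selected at $y$, and let $i\in I_j\setminus E'$. By the absence of conflicts, $y$ was the first chosen client in its block on ring $i$. A later client enters an occupied block of ring $i$ only if that block contains its parent and $i$ belongs to the set $J_{j'}$ through which it was chosen. Consecutive indices along a branch do not conflict, so no grandchild of $y$ enters this block.

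The chosen clients in the block are therefore $y$ and some of its children, with at least one child on each side. After the deletions, both neighbors of $y$ on ring $i$ are its children.

Each $y\in Y_t$ with $t<h$ thus has at least $2(g'k-\varepsilon L)\ge(1-3\varepsilon)d$ edges to $Y_{t+1}$. The vector equal to $|Y_t|^{-1/2}$ on $Y_t$ has Rayleigh quotient at least
$$\frac h{h+1}\cdot\frac{2(1-3\varepsilon)d}{\sqrt{2g'}}\ge(1-4\varepsilon)\,2\sqrt{kd}.$$
Now apply (A.1). ∎

### A.6. Proof of Theorem 2.4

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Unrolling the momentum gives
$$\mathbf w_i^{t,\tau}=\mathbf w_i^{t,0}-\tilde\eta\sum_{j<\tau}\omega_j\mathbf g_i^{t,j},\qquad\omega_j=\frac{\eta(1-\beta^{\tau-j})}{\tilde\eta(1-\beta)},\qquad\sum_{j<\tau}\omega_j=1.$$
Intermediate iterates have smaller coefficients. So, given the history before round $t$, each local displacement has $L^2$ norm at most $\tilde\eta\Gamma$.

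*Disagreement.* Let $D_t^2=\sum_{i\in S_t}\|\mathbf w_i^{t,0}-\bar{\mathbf w}^t\|^2$. Let $\mathbf z^t$ and $D_t'$ be the mean and the corresponding disagreement over $S_t$ after mixing. Then $\|D_t'\|_{L^2}\le\lambda(\|D_t\|_{L^2}+\tilde\eta\Gamma\sqrt N)$. Removing clients cannot increase the disagreement, so $D_{t+1}\le D_t'$. Since $D_0=0$,
$$\|D_t\|_{L^2},\ \|D_t'\|_{L^2}\le\frac{\lambda\tilde\eta\Gamma\sqrt N}{1-\lambda}.\tag{A.4}$$

*Descent.* Write $\mathbf z^t=\bar{\mathbf w}^t-\tilde\eta(\nabla f(\bar{\mathbf w}^t)+\mathbf e_t+\boldsymbol\xi_t)$, where $\boldsymbol\xi_t$ is the averaged gradient noise. The set $S_t$ is fixed before the round, so $\boldsymbol\xi_t$ has conditional mean zero and $\mathbb E\|\boldsymbol\xi_t\|^2\le2\sigma^2/N$.

The error $\mathbf e_t$ has two parts. Averaging over $S_t$ instead of $V$ contributes at most $\zeta(N-n)/n\le2\delta\zeta$. By (A.4), evaluating gradients at the local iterates contributes at most $\sqrt2\,\ell\tilde\eta\Gamma/(1-\lambda)$ in $L^2$. Hence
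$$\mathbb E\|\mathbf e_t\|^2\le8\delta^2\zeta^2+\frac{4\ell^2\tilde\eta^2\Gamma^2}{(1-\lambda)^2}.$$
Smoothness and $\ell\tilde\eta\le\frac12$ give
$$\mathbb Ef(\mathbf z^t)\le\mathbb Ef(\bar{\mathbf w}^t)-\frac{\tilde\eta}2\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2+\frac{\tilde\eta}2\mathbb E\|\mathbf e_t\|^2+\frac{2\ell\tilde\eta^2\sigma^2}N.\tag{A.5}$$

*Crashes.* If $m_t$ clients fail after round $t$, then $\|\bar{\mathbf w}^{t+1}-\mathbf z^t\|\le\sqrt{m_t}\,D_t'/n$. We have $\sum_tm_t\le\delta N$, and $f$ is $B$-Lipschitz. Cauchy–Schwarz and (A.4) therefore give
$$\sum_{t<T}\mathbb E\big[f(\bar{\mathbf w}^{t+1})-f(\mathbf z^t)\big]\le\frac{2B\tilde\eta\Gamma\sqrt{\delta T}}{1-\lambda}.$$
Add this to the sum of (A.5) over $t<T$, and divide by $\tilde\eta T/2$. ∎
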